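# The complexity of local proper efficiency in the Borwein sense in polynomial vector optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the complexity of testing local proper efficiency in the Borwein sense for Pareto problems with rational polynomial data. The numbers of objectives and constraints, and bounds on their degrees, are fixed, while the number of variables is not. The test takes polynomial time if all the functions are at most quadratic, or if one is cubic and the rest are affine. In every other case it is $\forall\mathbb R$-complete, and hence coNP-hard. For unconstrained problems we also classify the test at points already known to be locally efficient. Two further cases then become polynomial: one nonlinear objective of any degree, and two nonlinear objectives of degree at most three. The latter rests on a necessary and sufficient third-order condition.

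## 1. Introduction

An efficient solution of a multiobjective problem may still allow a gain in one objective at a comparatively negligible cost in the others. Proper efficiency, in the forms given by Kuhn and Tucker [10], Geoffrion [6] and Borwein [4], is meant to exclude such solutions. To use it, one must be able to tell whether a given solution is proper.

Jiménez and Novo [9] localised Borwein's notion in the decision space and sought conditions that can be checked there. They placed it between a first-order sufficient condition [9, Theorem 4.5] and Kuhn-Tucker properness [9, Proposition 4.10], and their examples show that neither is equivalent to it. This raises the question of when a test can be both exact and easy to apply.

Several special cases are understood. In linear problems every efficient solution is proper (Isermann [8]). With one objective the question is that of local minimality. Without constraints, this is coNP-hard for a quartic (Murty and Kabadi [11]) and polynomial for a cubic (Ahmadi and Zhang [1]). Barvinok [2] and Grigoriev and Pasechnik [7] showed that systems with a fixed number of quadratic equations are tractable. For general polynomial objectives, Nie and Yang [13] study the detection of Pareto points by moment relaxations.

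In this paper the question is answered for the Pareto order and every fixed list of degree bounds. Section 3 treats problems with inequality and equality constraints. Local efficiency and local proper efficiency can be tested in polynomial time if all the functions have degree at most two, or if one is cubic and the others are affine. For every other list both tests are $\forall\mathbb R$-complete (Theorem 3.4).

That hardness comes from efficiency itself, so Section 4 isolates the question of trade-offs. There the problem is unconstrained and the point is known to be locally efficient. We characterise properness for two cubic objectives (Theorem 4.1 and Proposition 4.3) and obtain a second complete classification, with a different boundary (Theorem 4.4). In particular, for two cubic objectives efficiency is hard to recognise, but it is easy to recognise which efficient solutions are proper.

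## 2. Preliminaries

Let $D=\mathbb R^p_+$ and consider
$$\operatorname{Min}\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g(x)\le 0,\ h(x)=0\},\tag{VP}$$
where the components of $f,g,h$ are polynomials with rational coefficients. A rational point $x_0\in S$ is given. After translation we assume that $x_0=0$ and $f(0)=0$, and we discard the inactive constraints.

The point $0$ is *locally efficient* if $f(S\cap U)\cap(-D)=\{0\}$ for some neighbourhood $U$ of $0$. We write $T(Y,0)$ for the tangent cone to $Y$ at $0$.

DEFINITION 2.1 ([9, Definition 4.1]). The point $0$ is a *local proper Borwein efficient solution*, or briefly is *proper*, if it is locally efficient and $T(f(S\cap U),0)\cap(-D)=\{0\}$ for some neighbourhood $U$ of $0$.

This is type 2 in [9]. Here it agrees with type 1, by [9, Proposition 4.2]. We shall work with the closed cone
$$L(f)=\{\lim \alpha_kf(x_k): x_k\in S,\ x_k\to0,\ \alpha_k>0\}.$$
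For a map on a linear space with no constraints, $S$ is that space. Given $\varepsilon\ge0$, call $x\in S$ *$\varepsilon$-improving* if
$$\sum_jf_j(x)<0\quad\text{and}\quad f_i(x)+\varepsilon\sum_jf_j(x)\le0\quad(i=1,\dots,p).$$
The condition weakens as $\varepsilon$ grows. Local efficiency means that there are no $0$-improving points near $0$.

LEMMA 2.2. *The following are equivalent:*

(a) *$0$ is proper;*

(b) *$L(f)\cap(-D)=\{0\}$;*

(c) *for some $\varepsilon>0$ there are no $\varepsilon$-improving points near $0$.*

PROOF. Since $L(f)\subset T(f(S\cap U),0)$ for every $U$, (a) implies (b). If (a) fails, a diagonal choice gives feasible $x_k\to0$ with $f(x_k)\neq0$ such that the distance from $f(x_k)/|f(x_k)|$ to $-D$ tends to zero. Then (b) fails by compactness.

If $\alpha_kf(x_k)\to-d$ with $d\in D\setminus\{0\}$, then for each $\varepsilon>0$ the points $x_k$ are eventually $\varepsilon$-improving. Conversely, if $x_k\to0$ is $(1/k)$-improving, every cluster point of $f(x_k)/|f(x_k)|$ lies in $-D$. ∎

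A *signature* prescribes the numbers of objectives, inequalities and equalities, and a positive upper bound for the degree of each. It is fixed, while $n$ and the coefficients form the input. Time is measured in the bit model.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities. Their complements form $\forall\mathbb R$, which contains coNP.

REMARK 2.3. We use the following known results.

(1) Consider an existential formula with $a\ge1$ quantified and $b\ge1$ free variables, involving $s$ integer polynomials of degree at most $d\ge2$ and bit size at most $\tau$. It is equivalent to a quantifier-free formula with $(sd)^{O(ab)}$ polynomials, of degree $d^{O(a)}$ and bit size $\tau d^{O(ab)}$ [3, Theorem 14.16].

(2) For fixed $k$, the real solvability of $k$ rational equations of degree at most two is decidable in polynomial time [7, Theorem 1.2].

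(3) A cubic polynomial has a local minimum at $0$ if and only if its gradient at $0$ vanishes, its Hessian at $0$ is positive semidefinite, and the gradient of its cubic part vanishes on the kernel of that Hessian [1, Theorem 3.1].

(4) If two quadratic forms are never simultaneously negative, some convex combination of them is positive semidefinite [15].

(5) It is $\exists\mathbb R$-complete to decide whether given rational symmetric matrices $P_1,\dots,P_m$ admit a solution of
$$z^TP_iz=0\quad(i=1,\dots,m),\qquad z\ne0.\tag{2.1}$$
Indeed, solvability of quadratic systems in the unit ball is $\exists\mathbb R$-complete [14, Lemma 3.9]. One homogenises with a variable $z_0$ and adds the equation $|z|^2+s^2=z_0^2$.

## 3. Local proper efficiency for a fixed signature

To apply Remark 2.3 (2) to a local question, we must know how small a neighbourhood is small enough. The next lemma provides this. Its proof follows the idea in [7] of using the multipliers as variables after a perturbation that bounds a corank.

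LEMMA 3.1. *For each $k$ there is a polynomial $\pi$ with the following property. Let $X\subset\mathbb R^n$ be the nonempty zero set of integer polynomials $q_1,\dots,q_k$ of degree at most two and total size $s\ge n$. Then $m=\inf_Xx_1^2$ is zero or exceeds $2^{-\pi(s)}$.*

PROOF. Write $q_i(x)=x^TA_ix+2b_i^Tx+q_i(0)$, and put
$$A(\eta,\mu)=e_1e_1^T+\eta I+\sum\mu_iA_i,\qquad b(\mu)=\sum\mu_ib_i.$$
Let $W$ be the union of the subspaces $\operatorname{im}A(\eta,\mu)+\mathbb Rb(\mu)$ over those $(\eta,\mu)\in\mathbb R^{k+1}$ for which $A(\eta,\mu)$ has corank at least $k+3$. Its dimension is at most $(k+1)+(n-k-3)+1<n$.

The corank condition can be written as $AY=0$, $Y^TY=I_{k+3}$. Hence, by Remark 2.3 (1), $W$ lies in the zero set of a nonzero polynomial of degree $\Delta\le2^{n^{O(1)}}$. Choose $w\in\{0,\dots,\Delta\}^n$ outside this zero set. It has polynomial bit size.

For $\eta,M,\delta>0$, let $v(\eta,M,\delta)$ be the minimum of the coercive polynomial
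$$\Phi(x)=x_1^2+\eta|x|^2+M\sum q_i(x)^2-2\delta w^Tx.$$
The usual penalty argument gives
$$m=\lim_{\eta\to0}\ \lim_{M\to\infty}\ \lim_{\delta\to0}v(\eta,M,\delta),\tag{3.1}$$
all the limits being finite. The critical points of $\Phi$ are given by
$$A(\eta,\mu)x+b(\mu)=\delta w,\qquad \mu_i=2Mq_i(x).\tag{3.2}$$
Since $w\notin W$, at each of them $A(\eta,\mu)$ has a nonzero minor of order at least $n-k-2$. There are polynomially many such minors.

Fix one of them. Where it is nonzero, Cramer's rule expresses $x$ rationally in terms of $\eta,\mu,\delta$ and at most $k+2$ of its coordinates. Substitute these expressions in (3.2) and in $v=\Phi(x)$. The corresponding set of quadruples $(\eta,M,\delta,v)$ is then described using a bounded number of variables, by polynomials whose number, degrees and bit sizes are polynomial in $s$. By Remark 2.3 (1), it has a quantifier-free description with bounds of the same kind. It has empty interior, because a polynomial has finitely many critical values. So each of its points is a zero of some nonzero polynomial in that description.

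Multiplying all these polynomials, we obtain a nonzero integer polynomial $P(\eta,M,\delta,v)$, of polynomial degree and bit size, that vanishes on the graph of $v$. Take its lowest nonzero coefficient in $\delta$, then the highest in $M$, then the lowest in $\eta$. By (3.1), the resulting nonzero polynomial in $v$ vanishes at $m$. Cauchy's bound for nonzero roots completes the proof. ∎

PROPOSITION 3.2. *Suppose that there is a bounded number of objectives and constraints, each given as a polynomial of bounded degree in a bounded number of polynomials of degree at most two. Then local efficiency and properness are decidable in polynomial time.*

PROOF. By Lemma 2.2, $0$ fails to be proper exactly when
$$\inf\{\varepsilon:\text{ there is an $\varepsilon$-improving $x$ with }|x|^2<\varepsilon\}=0.\tag{3.3}$$
Replace each inequality $a\ge0$ by $a=u^2$, and each $a>0$ by $au^2=1$, with a new variable $u$ each time. Introduce further variables for the quadratic polynomials and for intermediate products. The conditions on $(\varepsilon,x)$ become a bounded number of quadratic equations.

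Lemma 3.1 gives a rational $\varepsilon_0>0$, of polynomial bit size, such that the infimum is zero or exceeds $\varepsilon_0$. Add the equation $\varepsilon+u^2=\varepsilon_0$ and apply Remark 2.3 (2). For local efficiency, use $0$-improving points in (3.3). ∎

A general cubic is not a polynomial in a few quadratics. The following comparison will let us remove the part that is not.

LEMMA 3.3. *Write $x=(t,y,z)$ and let*
$$c(x)=\ell(t)+Q_0(y)+Q_1(t,z)+C(x),$$
*where $\ell$ is linear, $Q_0,Q_1$ are quadratic forms, $Q_0$ is positive definite and $C$ is a cubic form. Let $\tilde c=c-R$, where $R$ is a cubic form with $R=O(|y|^2|x|)$. Let $\Omega$ be defined by finitely many weak or strict homogeneous linear inequalities in $t$.*

*Then $c\ge0$ at all small $x$ with $t\in\Omega$ if and only if the same holds for $\tilde c$. The statement remains true with $>$ in place of $\ge$.*

PROOF. We may assume $\Omega\ne\emptyset$. The roles of $c$ and $\tilde c$ are symmetric, so suppose that $c\ge0$ at these points. Then $\ell\ge0$ on the polyhedral cone $\operatorname{cl}\Omega$, and $Q_1(t,z)\ge0$ whenever $t$ lies in its face $\{\ell=0\}$.

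The distance from $t\in\operatorname{cl}\Omega$ to this face is $O(\ell(t))$, as one sees by writing $t$ in terms of generators of the cone. Thus $Q_1(t,z)\ge-O(|x|)\ell(t)$. For small $x$ with $t\in\Omega$, it follows that
$$8\tilde c(x)-c(2x)=6\ell(t)+4Q_1(t,z)+4Q_0(y)-8R(x)\ge0.$$
This gives both assertions. ∎

THEOREM 3.4. *Fix a signature. Local efficiency and properness are both decidable in polynomial time if*

(a) *every degree bound is at most two, or*

(b) *one degree bound is three and all the others are one.*

*For every other signature both problems are $\forall\mathbb R$-complete.*

PROOF. Case (a) is contained in Proposition 3.2.

*Case* (b). Let $c$ be the cubic. Suppose first that it is an equality constraint. The other conditions for being $\varepsilon$-improving define a convex subset of any ball about $0$, and $c$ has no zero on that subset exactly when it has a constant strict sign there. So the answer is affirmative if and only if it is affirmative after replacing $c=0$ by at least one of $c\le0$ and $-c\le0$. We may therefore assume that $c$ is an objective or an inequality constraint.

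Let $K$ be the common kernel of all the other functions, which are linear. Use Remark 2.3 (3) to test whether $c|_K$ has a local minimum at $0$.

If it does not, there are arbitrarily small $x'\in K$ with $c(x')<0$. When $c$ is an objective, $0$ is then not locally efficient. When $c$ is a constraint, it can be deleted. Indeed, if $x$ is $\varepsilon$-improving without it, then $x'+sx$ is $\varepsilon$-improving with it for small $s>0$. A linear problem remains.

If it does, choose rational coordinates $(t,y,z)$ with $K=\{t=0\}$, where $z$ parametrises the kernel of the Hessian of $c|_K$. The dimension of $t$ is bounded. Completing the square in $y$ puts $c$ in the form of Lemma 3.3. By Remark 2.3 (3), $R(x)=C(0,y,z)$ is $O(|y|^2|x|)$. Moreover,
$$\tilde c=c-R=\ell+Q_0+Q_1+\sum_it_iq_i(x)$$
for some quadratic forms $q_i$. Thus Proposition 3.2 applies once $c$ is replaced by $\tilde c$.

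This replacement does not change the answer. For fixed $\varepsilon\ge0$, being $\varepsilon$-improving consists of homogeneous linear conditions on $t$ and finitely many weak or strict upper bounds on $c$ by linear forms $\ell_j(t)$. Partition the admissible $t$ according to the signs of the differences $\ell_i-\ell_j$. On each piece $\Omega$ the upper bounds reduce to one. The absence of improving points there says that some $c-\ell_j$ is nonnegative, or positive, and Lemma 3.3 applies to $c-\ell_j$.

*Membership in $\forall\mathbb R$.* We use a standard device (compare [5]). By Remark 2.3 (1), for any signature the infimum in (3.3) is zero or exceeds $2^{-2^N}$, with $N$ polynomial in the input size. This number is defined by $N$ successive squarings, so (3.3) is equivalent to an existential sentence of polynomial size. The same holds for local efficiency.

*Hardness.* Given (2.1), let $U$ range over the space of symmetric matrices orthogonal to all the $P_i$, with the Frobenius norm and rational coordinates. Then (2.1) is solvable exactly when $U=zz^T$ is possible with $z\ne0$. Otherwise, by compactness, there is $\kappa\in(0,1]$ such that
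$$|U-zz^T|^2\ge\kappa|z|^4\quad\text{for all }U,z.\tag{3.4}$$
With one more real variable $t$, put $x=(U,z,t)$ and
$$e=t-|z|^2,\qquad H=|U|^2-2z^TUz+t^2=|U-zz^T|^2+e\,(t+|z|^2).\tag{3.5}$$
The polynomial $H$ is cubic. Nesterov [12] uses a related passage from quartics to cubics on the sphere. Define
$$P=|U-zz^T|^2+e^2-t^3,\qquad G=H-t^3+e.$$

A signature outside (a) and (b) has a place for the quartic $P$, or two places for the cubic $G$ and the quadratic $-e$. Put these functions there, whether the places are objectives or constraints. If no objective has been assigned, take $f_1=-t$. Let all remaining functions be zero.

Suppose that (2.1) is unsolvable. Then $P\ge\kappa t^2/2-t^3$, and $G\ge\kappa t^2-t^3$ wherever $e\ge0$. Near $0$, each of the systems $\{P\le0\}$ and $\{G\le0,\ -e\le0\}$ therefore forces $t=0$, and then $x=0$. Hence $0$ is locally efficient, and it is proper if only one objective is nonzero. In the remaining case $G$ and $-e$ are both objectives. Their sum is
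$$|U-zz^T|^2-|z|^6+e\,O(|x|)\ge-o(1)|f(x)|.$$
So every vector of $L(f)$ has a nonnegative sum of components, and $0$ is again proper.

Suppose that (2.1) is solvable, and take an arbitrarily small solution $z$. At $U=zz^T$, $t=|z|^2$ we have $e=0$ and $P=G=-t^3<0$. Shrinking $U$ to zero makes both $P$ and $G$ positive, so each vanishes on the way, with $e=0$ and $t>0$. If we first increase $t$ slightly, the same argument gives a point with $G=0$ and $e>0$. For every assignment of places, one of these points is $0$-improving. Hence $0$ is neither locally efficient nor proper. Remark 2.3 (5) completes the proof. ∎

## 4. Properness of an efficient solution

In this section $S=\mathbb R^n$. Put $A=f'(0)$. A locally efficient point $0$ is *Kuhn-Tucker proper* if
$$\operatorname{im}A\cap(-D)=\{0\}.\tag{4.1}$$
This condition is necessary for properness, since $\operatorname{im}A\subset L(f)$.

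We begin with two cubics for which (4.1) gives no information. Let $\varphi=q+c:\mathbb R^n\to\mathbb R^2$, where $q$ is a pair of quadratic forms and $c$ is a pair of cubic forms. Let $N$ be the common kernel of the matrices of $q_1$ and $q_2$. Define a pair of cubic forms $F=(F_1,F_2)$ by
$$F=c|_N\ \text{ if }c|_N\not\equiv0,\qquad F(z,v)=c'(z)v\ \text{ on }N\times\mathbb R^n\ \text{ otherwise.}$$

THEOREM 4.1. *Suppose that*
$$L(\varphi)\cap(-\operatorname{int}\mathbb R^2_+)=\emptyset,\tag{4.2}$$
*as is the case when $0$ is locally efficient for $\varphi$. Then $0$ is proper for $\varphi$ if and only if*

(i) *$\lambda_1q_1+\lambda_2q_2$ is positive semidefinite for some $\lambda_1,\lambda_2>0$, and*

(ii) *$|F_1|\le M|F_2|$ and $|F_2|\le M|F_1|$ for some constant $M$.*

*Under (4.2), these conditions can be checked in polynomial time.*

PROOF. Write $L=L(\varphi)$. We first observe that
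$$x_k\text{ bounded},\quad\alpha_k>0,\quad \alpha_kq(x_k)\to0,\quad \alpha_kc(x_k)\to w\quad\Longrightarrow\quad\pm w\in L.\tag{4.3}$$
Indeed, $\alpha_ks^{-3}\varphi(\pm sx_k)\to\pm w$ for each $s>0$, and we let $s\to0$ diagonally.

Apply (4.3) with $x_k=z\in N$ and $\alpha_k=1$ or, when $c|_N\equiv0$, with $x_k=z+v/k$ and $\alpha_k=k$. All values of $F$ then lie in $L\cap(-L)$. In particular, (4.2) gives $F_1F_2\le0$.

*Necessity.* If $0$ is proper, the closed cone $L\cap(-L)$ meets the coordinate axes only at $0$, which gives (ii). The cone $L$ also contains all values of $q$, and for small $\varepsilon>0$ it misses $\{w:w_1+\varepsilon w_2<0,\ \varepsilon w_1+w_2<0\}$. Remark 2.3 (4), applied to $q_1+\varepsilon q_2$ and $\varepsilon q_1+q_2$, gives (i).

*Sufficiency.* Assume (i) and (ii), and suppose that $0$ is not proper. By (4.2) and symmetry, we may assume that there are $x_k\to0$ and $m_k>0$ with
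$$\varphi(x_k)/m_k\to(0,-1).\tag{4.4}$$
We pass to subsequences when needed.

*Step 1: $q_1$ is positive semidefinite.* Suppose that $q_1(v)<0$. Then $q_2(v)>0$ by (i). The function $\varphi_1-\varphi_2$ is positive at $x_k$ for large $k$, and negative at $\pm\tau v$ for every small $\tau>0$. So it vanishes at points $x_k+\tau_k^\pm v$, with $\tau_k^-<0<\tau_k^+$ and $\tau_k^\pm\to0$.

By (4.2), the common value of $\varphi_1$ and $\varphi_2$ at each of these points is eventually nonnegative. Linear interpolation between them, with its second-derivative remainder, gives
$$\varphi(x_k)=\rho_k(1,1)-\theta_k\big(q(v)+o(1)\big),\qquad \rho_k\ge0,\quad\theta_k=|\tau_k^+\tau_k^-|.$$
As $q_1(v)<0$, the first component is at least a fixed positive multiple of $\rho_k+\theta_k$, and hence of $|\varphi(x_k)|$. This contradicts (4.4).

Thus $q_1$ and $\lambda\cdot q$ are both positive semidefinite, so $q$ vanishes only on $N$. Consequently there is $\kappa>0$ with
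$$|q(z+y)|=|q(y)|\ge\kappa|y|^2\qquad(z\in N,\ y\in N^\perp).\tag{4.5}$$

*Step 2: the direction in (4.4) is also a limit direction of $c$.* Put $a_k=q(x_k)/m_k$ and $b_k=c(x_k)/m_k$. We have $a_k+b_k\to(0,-1)$ and $\lambda\cdot a_k\ge0$. Hence $|b_k|$ is bounded away from zero and $a_k=O(|b_k|)$.

Let $b_k/|b_k|\to b$. For a small real $\sigma$, set $s_k=1+\sigma/|b_k|$. Then
$$\frac{\varphi(s_kx_k)}{s_k^2m_k}=a_k+s_kb_k\to(0,-1)+\sigma b.$$
This vector belongs to $L$ for both signs of $\sigma$, so (4.2) forces $b=(0,\pm1)$.

Take $u_k=\pm x_k/|x_k|$ with the appropriate sign. Write $u_k=z_k+y_k$ as in (4.5), and put $\beta_k=|c(u_k)|$. Since $|q(u_k)|/\beta_k=|x_k||a_k|/|b_k|\to0$, we obtain
$$c(u_k)/\beta_k\to(0,1),\qquad |y_k|^2=o(\beta_k).\tag{4.6}$$

*Step 3: comparison with $N$.* If $c|_N\equiv0$, then $c(u_k)=F(z_k,y_k)+O(|y_k|^2)$, and (4.6) contradicts (ii).

Otherwise, move $z_k$ slightly within $N$, preserving (4.6), so that $c(z_k)\ne0$. Let $c(z_k)/|c(z_k)|\to w$. By (ii), $w_1\neq0$. For $|\tau|\le2$ we have
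$$c(z_k+\tau y_k)=(1-\tau)c(z_k)+\tau c(u_k)+O(|\tau||y_k|^2),\qquad q(z_k+\tau y_k)=O(|\tau||y_k|^2).$$
Put $r_k=|c(z_k)|/\beta_k$. There are two cases.

If $r_k\to0$, take $\tau=\sigma r_k$ and divide by $|c(z_k)|$. Then (4.3) gives $\pm(w_1,w_2+\sigma)\in L$ for every real $\sigma$.

If $r_k\ge r>0$, take $\tau=1-\sigma/r_k$ with $|\sigma|\le r$, and divide by $\beta_k$. Then (4.3) gives $\pm(\sigma w_1,1+\sigma w_2)\in L$.

In either case a suitable $\sigma$ contradicts (4.2). This proves sufficiency.

*Verification.* Let $H_1,H_2$ be the matrices of $q_1,q_2$. Condition (i) asks for $s>0$ such that all coefficients of $\det(XI+H_1+sH_2)$, as a polynomial in $X$, are nonnegative. This is a system of polynomial inequalities in one variable, which is decidable in polynomial time [3, Chapter 10].

If $F_1,F_2$ are linearly dependent, (ii) holds exactly when both are zero or both are nonzero. Otherwise, divide by their greatest common divisor. This gives coprime forms $B_1,B_2$ of the same positive degree, with $B_1B_2\le0$.

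Neither $B_i$ changes sign. If one did, it would do so along a line containing no common zero of $B_1$ and $B_2$, and their product would change sign too. Hence they are semidefinite quadratic forms, and (ii) says that their kernels coincide. Up to a scalar, $(B_1,B_2)$ is the only pair of quadratic forms with $F_1B_2=F_2B_1$. It is therefore found by solving a linear system. ∎

Neither condition can be omitted.

EXAMPLE 4.2. For each of the maps
$$(x,y)\mapsto(x^2,\ xy),\qquad (x,y)\mapsto(x^3,\ -x^3-xy^2),$$
the origin is efficient and Kuhn-Tucker proper, but not proper. The first map satisfies (ii), since $N=\{0\}$, but not (i). The second satisfies (i) but not (ii).

We next take account of first derivatives and linear objectives.

PROPOSITION 4.3. *Let $\nu\ge1$, let $f_{\nu+1},\dots,f_p$ be linear, and put $E=\mathbb R^\nu\times\{0\}\subset\mathbb R^p$. Assume (4.1).*

(a) *If $0$ is locally efficient and $\dim(E\cap\operatorname{im}A)=\nu-1$, then $0$ is proper.*

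(b) *Suppose that $E\cap\operatorname{im}A=\{0\}$. Put $\Gamma=E\cap(D+\operatorname{im}A)$ and $\varphi=f|_{\ker A}$. Then $\Gamma$ is a pointed polyhedral cone with nonempty interior in $E$, and $0$ is proper if and only if $L(\varphi)\cap(-\Gamma)=\{0\}$. If $0$ is locally efficient, then $L(\varphi)\cap(-\operatorname{int}_E\Gamma)=\emptyset$.*

PROOF. By (4.1) and Stiemke's lemma, there is $\lambda\in\operatorname{int}D$ with $\lambda^TA=0$. Let $\mathbf 1\in E$ have its first $\nu$ entries equal to one. By the mean value theorem,
$$\alpha_k\big(f(x_k+v_k/\alpha_k)-f(x_k)\big)\to Av\quad\text{if }x_k\to0,\ \alpha_k\to\infty,\ v_k\to v.\tag{4.7}$$

(a) Suppose that $x_k\to0$ and $\alpha_kf(x_k)\to-d$, with $d\in D\setminus\{0\}$. Then $\alpha_k\to\infty$. Using a linear right inverse of $(f_{\nu+1},\dots,f_p)$ on its range, choose $v_k\to v$ such that these objectives vanish at $x_k+v_k/\alpha_k$. Then $-d+Av\in E$ and $\lambda\cdot(-d+Av)<0$.

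The hypothesis gives $E\cap\operatorname{im}A=E\cap\lambda^\perp$. By adding to every $v_k$ a fixed vector of $A^{-1}(E)$, we can thus make $-d+Av$ a negative multiple of $\mathbf 1$. By (4.7), the points $x_k+v_k/\alpha_k$ are eventually $0$-improving, a contradiction.

(b) The cone $\Gamma$ is polyhedral and contains $E\cap D$. If $\gamma=d+Av\in\Gamma$ with $d\in D$, then $\lambda\cdot\gamma=\lambda\cdot d$, and $\gamma=0$ exactly when $d=0$. So $\lambda$ is positive on $\Gamma\setminus\{0\}$, and $\Gamma$ is pointed.

The map $\varphi$ takes values in $E$. For $x=z+w$, with $z\in\ker A$ and $w\perp\ker A$, we have
$$f(x)=\varphi(z)+Aw+O(|x||w|),\qquad|\varphi(z)+Aw|\ge\kappa(|\varphi(z)|+|w|)$$
for some $\kappa>0$. Together with (4.7), this shows that $L(f)=L(\varphi)+\operatorname{im}A$. The stated equivalence follows from Lemma 2.2.

Finally, suppose that $z_k\to0$ in $\ker A$ and $\alpha_k\varphi(z_k)\to-\gamma$, with $\gamma\in\operatorname{int}_E\Gamma$. Since $\gamma-\varepsilon\mathbf 1\in\Gamma$ for small $\varepsilon>0$, we can write $\gamma=d+Av$ with $d\in D$ and $d_1,\dots,d_\nu>0$. Then $\alpha_kf(z_k+v/\alpha_k)\to-d$, and its last $p-\nu$ components equal those of $-d$ exactly. So $0$ is not locally efficient. ∎

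THEOREM 4.4. *Consider unconstrained problems with fixed degree bounds $d_1\ge\dots\ge d_p$, and put $d_i=1$ for $i>p$. Properness of a point known to be locally efficient is decidable in polynomial time in each of the following cases:*

(a) *$d_2=1$;*

(b) *$d_1\le3$ and $d_3=1$;*

(c) *$d_1\le2$.*

*In every other case it is $\forall\mathbb R$-hard. This remains so when the point is known to be Kuhn-Tucker proper and to be the only solution in $\mathbb R^n$ of $f(x)\le f(0)$.*

PROOF. Case (c) follows from Theorem 3.4. In cases (a) and (b), test (4.1) by linear programming. If it fails, $0$ is not proper. If it holds, then in case (a) the point is proper, by Proposition 4.3 (a) with $\nu=1$.

In case (b) we may assume $p\geq2$ and take $\nu=2$. By (4.1), $E\cap\operatorname{im}A$ has dimension at most one. If the dimension is one, $0$ is proper. If it is zero, two linear programs over the segment $\{\gamma\in\Gamma:\lambda\cdot\gamma=1\}$ give the extreme rays of $\Gamma$. We thus find a rational linear isomorphism taking $\Gamma$ onto $\mathbb R^2_+$. By Proposition 4.3 (b), its composition with $f|_{\ker A}$ satisfies (4.2), and Theorem 4.1 decides the question.

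Any other list has $d_1\ge4$ and $d_2\ge2$, or else $d_1\ge3$ and $d_2,d_3\ge2$. Use the notation of (3.4) and (3.5), with one more real variable $y$. In the first case take
$$f_1=|U-zz^T|^2+e^2+t^2|z|^2+y|z|^2,\qquad f_2=y^2.$$
In the second take
$$f_1=H+t^3+y|z|^2-e,\qquad f_2=y^2-e,\qquad f_3=e.$$
All further objectives are zero.

In both cases $f\le0$ forces $y=e=0$, and then $|U-zz^T|^2+|z|^6\le0$. So the origin is the only solution of $f\le0$. The range of $A$ is $\{0\}$ in the first case and is spanned by $(-1,-1,1,0,\dots,0)$ in the second. Hence (4.1) holds.

If (2.1) has a unit solution $z^*$, take $z=sz^*$, $U=zz^T$, $t=s^2$ and $y=-s^3$, with $s\to0^+$. In both cases
$$f=(s^6-s^5,\ s^6,\ 0,\dots,0).$$
Thus $(-1,0,\dots,0)\in L(f)$, and $0$ is not proper.

If (2.1) has no solution, then (3.4) gives $|U-zz^T|^2+y|z|^2\ge-y^2/(4\kappa)$. In the two cases respectively, we get near $0$
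$$f_1\ge-\frac{f_2}{4\kappa},\qquad f_1\ge-\frac{f_2+f_3}{4\kappa}-2|f_3|.$$
Let $w\in L(f)\cap(-D)$. Since $f_2\ge0$ in the first case and $f_2+f_3\ge0$ in the second, we have $w_i=0$ for $i\ge2$. The displayed inequalities then give $w_1=0$. So $0$ is proper, and Remark 2.3 (5) completes the proof. ∎

REMARK 4.5. (1) The algorithms for cases (a) and (b) remain polynomial when the number of linear objectives is part of the input.

(2) The number of quadratic objectives in case (c) cannot be part of the input unless $\mathrm P=\exists\mathbb R$. Take the objectives $\pm z^TP_iz$, $\pm e$, $y^2$ and $ty$. The origin is efficient and Kuhn-Tucker proper. If (2.1) is solvable, the curve in the preceding proof shows that it is not proper. Otherwise $|t|=O(|e|+\sum|z^TP_iz|)$, and it is proper by Lemma 2.2.

## 5. Conclusions

Theorems 3.4 and 4.4 show how far the tests in [9] can be completed. Unless $\mathrm P=\exists\mathbb R$, they list all the signatures that admit an exact polynomial-time test of local proper efficiency. The first does so for arbitrary feasible points of constrained problems, and the second for locally efficient points of unconstrained problems.

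The two lists differ, so verifying efficiency and bounding trade-offs are separate difficulties. For two cubic objectives the first is $\forall\mathbb R$-complete, while the second reduces to a matrix pencil and linear algebra. For one cubic and two quadratic objectives the second is already hard, even at a globally efficient, Kuhn-Tucker proper solution.

The exponents in Theorem 3.4 depend on the number of functions, and we have not tried to optimise them. We have not determined the counterpart of Theorem 4.4 for constrained problems.
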